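# Kernel regression with functional response: uniform rates without entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel estimate of a Hölder regression operator with a predictor in a semi-metric space, a response in a Banach space of type $p$, and subexponential errors. The usual entropy condition is replaced by a bound on Rademacher averages of distance functions, described by an exponent $r\ge 2$. Every $L^q$ space with $1\le q<\infty$ has exponent $r=\max(2,q)$. If the kernel vanishes to order greater than $2r$ at the end of its support, the stochastic error is at most of order $\sqrt{\log n/\nu}+\nu^{-1/r}+\nu^{-(1-1/p)}$, where $\nu$ is the expected sum of the kernel weights. This holds for every law of the predictor, simultaneously at all points and bandwidths for which $\nu\ge C\log n$. For $r>2$ and kernels with negative slope on $[0,1/2]$, the geometric condition is also necessary for such a distribution-free bound. A version of our theorem contains that of Ferraty, Laksaci, Tadj and Vieu (2011) for continuous kernels. For discontinuous kernels, we show that their statement needs a further hypothesis.

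**AMS 2000 subject classifications:** Primary 62G08; secondary 62G20.

**Keywords and phrases:** Uniform almost complete convergence, functional data, Rademacher averages, uniformity in bandwidth, sample compression.

**Contents**

1. Introduction
2. Some geometric and probabilistic tools
3. The doubly functional regression without entropy

Appendix A. Proofs of technical results

References

## 1. Introduction

Kernel smoothing is a standard way of predicting one curve from another without a parametric model (see [9] for the general theory and [5] for pointwise rates). For a response in a Banach space of type $p$, Ferraty, Laksaci, Tadj and Vieu [8, Theorem 3.1] state the uniform rate

$$
h^b+\sqrt{\frac{\psi_S(\log n/n)}{n\phi(h)}}+\Big(\frac1{n\phi(h)}\Big)^{1-1/p}. \tag{1.1}
$$

Here $\phi$ is the small ball probability of the predictor and $\psi_S$ is the Kolmogorov entropy of the set $S$ over which the supremum is taken. For infinite-dimensional smoothness classes, $\psi_S(\log n/n)$ typically grows like a power of $n$. It is eventually infinite if $S$ is not totally bounded.

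Entropy conditions also underlie the uniform results of [7], [13], and recently [4], [16]. Uniformity in the bandwidth at a fixed curve is studied in [12]. The bounds of [2], [6] and [19] use Vapnik–Chervonenkis conditions, which fail for balls in infinite-dimensional normed spaces. The bound of [10] for spectral kernels needs no covering, but its stochastic term has order $1/(\sqrt n\,\kappa)$ rather than $1/\sqrt{n\kappa}$, where $\kappa$ is the mean kernel weight.

We show that, for kernels that are flat enough at the end of their support, the cost of uniformity is governed by a scale-free property of the semi-metric, which we call its distance exponent. For Hilbertian semi-metrics and $L^q$ distances with $1\le q\le2$, the entropy in (1.1) is replaced by $\log n$. For $2<q<\infty$ there is one further term, $(n\phi(h))^{-1/q}$, and it cannot be removed. The set $S$ need not be compact, and the bandwidth may depend on the point and on the data. A converse, valid in every semi-metric space, shows that a distance exponent $r>2$ is equivalent to the corresponding distribution-free bound.

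The proof uses several ideas from learning theory. Srebro, Sridharan and Tewari [21] obtained relative deviation bounds for smooth nonnegative losses from worst-case Rademacher averages, with a factor $\log^3n$. Discretization is combined with contraction in [14]. Our covering lemma adapts the compression argument of Moran and Yehudayoff [18], whose real-valued versions are in [11] and [1]. That argument needs a bound on a dual class of functions, which here comes from the symmetry of the distance. We use the covering only to identify the observations lying in each level set of the kernel, and we treat the sum over each level set by contraction. The terms in $\log n$, $r$ and $p$ then add instead of multiplying.

Section 2 introduces the tools. Section 3 contains the model, the rates and the lower bounds. Technical proofs are in the Appendix.

## 2. Some geometric and probabilistic tools

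Throughout, $(\mathcal F,d)$ is a semi-metric space with closed balls $B(z,t)$, and $\sigma_1,\sigma_2,\dots$ are independent uniform random signs, independent of everything else. The responses lie in a separable Banach space $\mathcal B$ of type $p\in(1,2]$. This means that $E\|\sum Z_i\|^p\le c_{\mathcal B}\sum E\|Z_i\|^p$ for independent centered $Z_i$. The following notion plays a similar role for the predictor.

**Definition 1.** Let $U,V\subset\mathcal F$ and $r\in[2,\infty)$. The pair $(U,V)$ has *distance exponent* $r$ if there is $A\ge1$ such that, for all $z\in\mathcal F$, $t>0$, $k\ge1$ and $y_1,\dots,y_k\in V\cap B(z,t)$,

$$
E\sup_{x\in U\cap B(z,t)}\Big|\sum_{i=1}^k\sigma_i\,d(x,y_i)\Big|\le A\,t\,k^{1-1/r}. \tag{2.1}
$$

Repetitions among the $y_i$ are allowed, and an empty supremum is zero. We say that $\mathcal F$ has exponent $r$ if $(\mathcal F,\mathcal F)$ does. In that case every pair of subsets has exponent $r$.

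**Proposition 2.1.**

*(i) Suppose that $d(x,y)=\|Tx-Ty\|_{L^q}$ for some map $T$ into an $L^q$ space, $1\le q<\infty$. Then $\mathcal F$ has exponent $\max(2,q)$, with $A$ depending only on $q$.*

*(ii) Let $S\subset\mathcal F$. Suppose that, for all $z$, $t$ and $u\in(0,1]$, every $ut$-separated subset of $S\cap B(z,t)$ has at most $Cu^{-D}$ points. Then $(S,\mathcal F)$ has exponent $2$ and $(\mathcal F,S)$ has exponent $D+2$.*

Part (i) includes the usual semi-metrics built from derivatives or from fixed projections.

We use the standard symmetrization, Khintchine, bounded differences and Dudley inequalities (see [15]), together with the next two known results.

**Lemma 2.2** ([3, p. 49]). *Let $Z_1,\dots,Z_k$ be independent random elements of a separable Banach space, with $\sum_iE\|Z_i\|^l\le l!\,v\,a^{l-2}$ for all integers $l\ge2$. There is a universal $C$ such that, for $u>0$, with probability at least $1-2e^{-u}$,*

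$$
\Big\|\sum_i Z_i\Big\|\le E\Big\|\sum_i Z_i\Big\|+C(\sqrt{vu}+au).
$$

**Lemma 2.3** ([17] and [15, Theorem 4.12]). *Let $f_i$ and $g_{il}$, for $i\le k$ and $l\le l_0$, be bounded real functions on a set $\Theta$. If $|f_i(\theta)-f_i(\theta')|\le\sum_l|g_{il}(\theta)-g_{il}(\theta')|$ for all $i,\theta,\theta'$, then*

$$
E\sup_\theta\sum_i\sigma_if_i(\theta)\le\sqrt{2l_0}\,\sum_lE\sup_\theta\sum_i\sigma_ig_{il}(\theta). \tag{2.2}
$$

*Moreover, for any bounded $f_i$ and any $L$-Lipschitz $F:\mathbb R\to\mathbb R$,*

$$
E\sup_\theta\Big|\sum_i\sigma_iF(f_i(\theta))\Big|\le2L\,E\sup_\theta\Big|\sum_i\sigma_if_i(\theta)\Big|+|F(0)|\sqrt k. \tag{2.3}
$$

## 3. The doubly functional regression without entropy

### 3.1. The model and the estimate

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathcal B$, where $n\ge3$. Put $m(x)=E[Y\mid X=x]$. Unless otherwise stated, the kernel $K:[0,\infty)\to[0,1]$ is nonincreasing, Lipschitz, and zero on $[1,\infty)$. With the convention $0/0=0$, define

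$$
\widehat m_h(x)=\frac{\sum_{i}K(d(x,X_i)/h)\,Y_i}{\sum_{i}K(d(x,X_i)/h)},\qquad \kappa(x,h)=E\,K(d(x,X)/h).
$$

Let $S$ be any separable subset of $\mathcal F$. It may be the whole space when $\mathcal F$ is separable. The weighted sums below are continuous in $(x,h)$, so their suprema over $S\times(0,\infty)$ are measurable. We write $\psi_S(\epsilon)$ for the logarithm of the least number of open balls of radius $\epsilon$ that cover $S$.

### 3.2. The hypotheses

The first hypothesis is geometric. It also fixes two quantities $\beta$ and $\Lambda_n$.

**(C1)** One of the following holds.

- (a) $(S,\mathcal F)$ has exponent $r$ and $(\mathcal F,S)$ has exponent $s$. We then set $\beta=r+s$ and $\Lambda_n=\log n$.
- (b) $(S,\mathcal F)$ has exponent $r$. We then set $\beta=r$ and $\Lambda_n=\log^2n$.

If $\mathcal F$ has exponent $r$, then (a) holds for every $S$, with $s=r$.

**(C2)** There are $c_m\ge0$, $b>0$ and $h_0\in(0,\infty]$ such that $\|m(x)-m(x')\|\le c_m\,d^b(x,x')$ whenever $x\in S$ and $d(x,x')\le h_0$.

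**(C3)** There is $c_\varepsilon>0$ such that $E(\|Y-m(X)\|^l\mid X)\le l!\,c_\varepsilon^l$ almost surely, for all integers $l\ge1$.

**(C4)** One of the following holds.

- (a) $K^{1/\alpha}$ is Lipschitz for some $\alpha>\beta$.
- (b) There is $c_K$ such that $P(X\in B(x,2h))\le c_K\,\kappa(x,h)$ for all $x\in S$ and $h\le h_0$.

Condition (C4a) is what we mean by vanishing to order $\alpha$. It holds for $(1-u)_+^\alpha$ and $(1-u^2)_+^\alpha$ with $\alpha>\beta$. The kernel $e^{-u/(1-u)}\mathbb 1_{\{u<1\}}$ satisfies it for every $\beta$. Under (C4a), nothing is assumed about the law of $X$.

For comparison, we recall the hypotheses of [8].

- (H1) $P(X\in B(x,\epsilon))\asymp\phi(\epsilon)>0$ uniformly in $x\in S$ and $\epsilon>0$, with $\phi$ nondecreasing.
- (H2) $m$ is Hölder of order $b$ on an $\eta$-neighborhood of $S$.
- (H3) $E(\|Y\|^l\mid X)\le C\,l!$ for all $l\ge1$.
- (H4) $K$ is bounded and Lipschitz on its support, and may jump at $1$. If $K(1)=0$, then $K'$ lies between two negative constants and $\int_0^\epsilon\phi>c\,\epsilon\,\phi(\epsilon)$ for small $\epsilon$.
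- (H5) $\phi'$ is bounded near $0$.
- (H6) $\log^2n/(n\phi(h))<\psi_S(\log n/n)<n\phi(h)/\log n$ for large $n$.
- (H7) $\sum_n\exp\{-a\,\psi_S(\log n/n)\}<\infty$ for some $a>0$.

From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $K$, $p$, $c_{\mathcal B}$ and the constants in the hypotheses in force.

### 3.3. Uniform rates

**Theorem 3.1.** *Under (C1)–(C4) there is a constant $C$ such that, for every $n\ge3$, the following holds with probability at least $1-n^{-2}$. For all $x\in S$ and all $h\le h_0$ with $n\kappa(x,h)\ge C\Lambda_n$,*

$$
\|\widehat m_h(x)-m(x)\|\le c_mh^b+C\left\{\sqrt{\frac{\Lambda_n}{n\kappa(x,h)}}+\Big(\frac1{n\kappa(x,h)}\Big)^{1/r}+\Big(\frac1{n\kappa(x,h)}\Big)^{1-1/p}\right\}. \tag{3.1}
$$

*Proof.* Let $\chi(u)=\min\{1,(2-u)_+\}$. We factor the kernel as $K=K_0G^\alpha$. Under (C4a), take $K_0=1$ and $G=K^{1/\alpha}$. Under (C4b), take $K_0=K$, $G=\chi$ and $\alpha=\beta+1$. Put

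$$
K_i=K(d(x,X_i)/h),\qquad N=\sum_iK_i,\qquad W=\sum_iG^\alpha(d(x,X_i)/h).
$$

In both cases $EN=n\kappa(x,h)\le EW\le Cn\kappa(x,h)$. When $N>0$,

$$
\widehat m_h(x)-m(x)=\frac1N\sum_iK_i\,(m(X_i)-m(x))+\frac1N\sum_iK_i\,(Y_i-m(X_i)).
$$

By (C2), the first term has norm at most $c_mh^b$. Define

$$
\Gamma_p(w)=\sqrt{w\Lambda_n}+\Lambda_n+w^{1-1/r}+w^{1/p}.
$$

Lemma 3.2 below, applied conditionally on the $X_i$, bounds the norm of the second term by $C\Gamma_p(W)/N$. By Lemma 3.3, this is at most $C\Gamma_p(n\kappa)/(n\kappa)$ when $n\kappa\ge C\Lambda_n$, which gives (3.1). The exceptional probability is at most $9n^{-4}\le n^{-2}$. $\square$

**Lemma 3.2.** *Assume (C1) and let $\alpha>\beta$. Let $K_0,G:[0,\infty)\to[0,1]$ be Lipschitz, with $G$ nonincreasing and zero on $[2,\infty)$. Fix $z_1,\dots,z_n\in\mathcal F$. Let $\xi_1,\dots,\xi_n$ be independent, centered and $\mathcal B$-valued, with $E\|\xi_i\|^l\le l!\,c_\varepsilon^l$ for all integers $l\ge1$. With probability at least $1-n^{-4}$, for all $x\in S$ and $h>0$,*

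$$
\Big\|\sum_i(K_0G^\alpha)\big(d(x,z_i)/h\big)\,\xi_i\Big\|\le C\,\Gamma_p\Big(\sum_iG^\alpha\big(d(x,z_i)/h\big)\Big).
$$

*The constant may depend on $\alpha$, $K_0$ and $G$, but not on the points $z_i$.*

**Lemma 3.3.** *Assume (C1) and (C4). With probability at least $1-8n^{-4}$, we have $N\ge n\kappa(x,h)/2$ and $W\le Cn\kappa(x,h)$ for all $x\in S$ and $h\le h_0$ with $n\kappa(x,h)\ge C\Lambda_n$.*

We now put the theorem in the form (1.1). As usual, $Z_n=O_{a.co.}(u_n)$ means that $\sum_nP(|Z_n|>Cu_n)<\infty$ for some $C$.

**Corollary 3.4.** *Let $h=h_n\to0$ and $n\phi(h)/\log n\to\infty$.*

*(i) Assume (C1a), (C2), (C3), (C4a) and $K(1/2)>0$. If $P(X\in B(x,h))\ge c\,\phi(h)$ for all $x\in S$, then*

$$
\sup_{x\in S}\|\widehat m_{2h}(x)-m(x)\|=O(h^b)+O_{a.co.}\left(\sqrt{\frac{\log n}{n\phi(h)}}+\Big(\frac1{n\phi(h)}\Big)^{1/r}+\Big(\frac1{n\phi(h)}\Big)^{1-1/p}\right). \tag{3.2}
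$$

*(ii) In any semi-metric space, assume (H1)–(H4) with $K(1)=0$. Then (3.2) holds for $\widehat m_h$, with $r=2$.*

**Remark 1.** For $r=2$, the term $(n\phi(h))^{-1/r}$ is absorbed by the preceding one. Thus, for a Hilbertian semi-metric, a Hilbert-valued response and a kernel vanishing to order greater than $4$, part (i) gives the rate $h^b+\sqrt{\log n/(n\phi(h))}$, whatever the entropy of $S$. This is the usual almost complete rate at a single point [9]. Since (3.1) holds on one event, both $x$ and $h$ may be chosen from the data.

**Remark 2.** Part (ii) contains the theorem of [8] for continuous kernels. Indeed, (H6) implies $n\phi(h)/\log n\to\infty$. The terms in (H7) are eventually nonincreasing and summable, hence $o(1/n)$, so $\log n=O(\psi_S(\log n/n))$.

The proof of (ii) also shows that (H1) and (H4) with $K(1)=0$ force $\psi_S(\epsilon)=O(\log(1/\epsilon))$. In that case, our gain lies in the hypotheses and in the uniformity in $h$. The gain in the stochastic rate concerns sets of larger entropy, which part (i) covers.

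Without (C1), the same proof still moves the entropy from the scale $\log n/n$ to the scale $h$.

**Proposition 3.5.** *Let $\mathcal F$ be arbitrary, fix $h\le h_0$, and assume (C2)–(C4) with $\beta=2$. Suppose that*

$$
\Lambda_n=\log n+\Big(\frac1h\int_0^h\sqrt{\psi_S(u)}\,du\Big)^2
$$

*is finite. Then the conclusion of Theorem 3.1 holds for this $h$, with this $\Lambda_n$ and $r=2$.*

The integral is finite under (H1) and (H6), which imply $\psi_S(\epsilon)=O(1/\epsilon)$. If $\psi_S(\epsilon)\asymp\epsilon^{-\gamma}$ with $0<\gamma<2$, then $\Lambda_n\asymp\log n+h^{-\gamma}$, while the entropy in (1.1) has order $(n/\log n)^\gamma$.

### 3.4. Necessity of the conditions

In this subsection $Y$ is a uniform random sign independent of $X$, so that $m=0$. The first result concerns an arbitrary semi-metric space.

**Theorem 3.6.** *Let $r>2$. Suppose that $K^{1/\alpha}$ is Lipschitz for some $\alpha>r$, that $K(1/2)>0$, and that $K'\le-c$ almost everywhere on $[0,1/2]$. The following are equivalent.*

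*(i) The pair $(S,\mathcal F)$ has exponent $r$.*

*(ii) There is $C$ such that, for every $n\ge3$ and every finitely supported law of $X$, with probability at least $1-n^{-2}$,*

$$
|\widehat m_h(x)|\le C\Big\{\frac{\log n}{\sqrt{n\kappa(x,h)}}+(n\kappa(x,h))^{-1/r}\Big\}
$$

*for all $x\in S$ and $h>0$ with $n\kappa(x,h)\ge C\log^2n$.*

The next result shows that the term $(n\kappa)^{-1/r}$ is attained at every level of $n\kappa$, and that the kernel must be flat.

**Proposition 3.7.** *Let $\mathcal F=\ell_r$ with $2\le r<\infty$, and let $K(u)=(1-u)_+^\alpha$ with $\alpha\ge1$. Fix $h>0$ and $1\le k\le n$. Each of the following holds for some law of $X$ and some finite set $S$, with constants depending only on $r$ and $\alpha$.*

*(i) $n\kappa(x,h)\asymp k$ on $S$, and $P(\sup_S|\widehat m_h|\ge ck^{-1/r})\ge1/10$.*

*(ii) $n\kappa(x,h)\asymp k^{1-\alpha/r}$ on $S$, and $P(\sup_S|\widehat m_h|\ge c)\ge1/10$.*

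**Remark 3.** Taking $k=n$ in (ii) shows that a distribution-free bound (3.1) is impossible for $\alpha<r$. So the threshold $\beta=r$ in (C1b) cannot be lowered. We do not claim that the threshold $r+s$ in (C1a), or the factor $\log^2n$ in (C1b), is optimal. By (i) and Theorem 3.1, $\ell_r$ has no exponent smaller than $r$. Hence $C[0,1]$, which contains every $\ell_r$ isometrically, has no exponent. Proposition 3.5 still applies to its subsets with finite entropy integral.

Finally, kernels with a jump cannot be included under (H1)–(H7) alone, because these hypotheses do not control the mass near a sphere.

**Proposition 3.8.** *Let $\mathcal F=\ell_2$ and $K=\mathbb 1_{[0,1]}$. There are a set $S$, a law of $X$ and bandwidths $h_n\to0$ such that (H1)–(H7) hold and (1.1) tends to zero, but $P(\sup_S|\widehat m_{h_n}|\ge c)\ge c$ for all $n\ge4$.*

## Appendix A: Proofs of technical results

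We begin with two auxiliary lemmas. The first follows the compression method of [18], [11] and [1].

**Lemma A.1.** *Assume (C1). Let $(y_i)_{i\in I}$ be at most $n$ points of $B(z,t)$, and let $0<\delta\le1$. There is a set $\mathcal V\subset[0,\infty)^I$ with*

$$
\log|\mathcal V|\le C\delta^{-\beta}\log(2/\delta)\,\Lambda_n
$$

*such that, for every $x\in S\cap B(z,t)$, some $v\in\mathcal V$ satisfies $\max_i|d(x,y_i)-v_i|\le\delta t$.*

*Proof.* Rescale so that $t=1$. Put $U=S\cap B(z,1)$, $\eta=\delta/16$ and $k=\lceil(A/\eta)^r\rceil$. We may assume that $U$ and $I$ are nonempty.

Divide $[0,2]^k$ into at most $(3/\eta)^k$ cells of side at most $\eta$. For each $(i_1,\dots,i_k)\in I^k$ and each cell, select a point $x'\in U$ such that $(d(x',y_{i_l}))_{l\le k}$ lies in that cell, if there is one. The selected points form a set $U'$ with $|U'|\le(3n/\eta)^k$.

Fix $x\in U$ and write $e(x',i)=|d(x',y_i)-d(x,y_i)|$. Let $\mu$ be a probability on $I$, and draw $i_1,\dots,i_k$ independently from $\mu$. Symmetrization, (2.2) and (2.1) give

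$$
E\sup_{x'\in U}\Big\{\sum_i\mu(i)\,e(x',i)-\frac1k\sum_le(x',i_l)\Big\}\le2\sqrt2\,Ak^{-1/r}\le3\eta.
$$

Choose a tuple for which this supremum is at most $3\eta$. The point $x'\in U'$ selected for this tuple and for the cell of $x$ satisfies $\sum_i\mu(i)e(x',i)\le4\eta$. Since $\mu$ is arbitrary, the minimax theorem for finite games gives a probability $\pi$ on $U'$ such that

$$
\sum_{x'}\pi(x')\,e(x',i)\le4\eta\qquad\text{for all }i\in I. \tag{A.1}
$$

Draw $x_1,\dots,x_{k'}$ independently from $\pi$, with $k'$ chosen as follows.

Under (C1a), take $k'=\lceil(A/\eta)^s\rceil$. Symmetrization and (2.1) for the pair $(\mathcal F,S)$ give

$$
E\max_i\Big|\frac1{k'}\sum_ld(x_l,y_i)-\sum_{x'}\pi(x')\,d(x',y_i)\Big|\le2\eta.
$$

By (A.1), for some draw the mean of the vectors $(d(x_l,y_i))_i$ is within $6\eta$ of $(d(x,y_i))_i$ in every coordinate.

Under (C1b), let $k'$ be the least odd integer larger than $8\log n$. By (A.1), $P(e(x_l,i)>16\eta)\le1/4$. By Hoeffding's inequality, the probability that for some $i$ this event occurs for more than half of the indices $l$ is at most $ne^{-k'/8}<1$. So for some draw the coordinatewise median is within $16\eta$ of $(d(x,y_i))_i$.

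Let $\mathcal V$ consist of the means, respectively the medians, associated with all $k'$-tuples from $U'$. Then $\log|\mathcal V|\le kk'\log(3n/\eta)$, which gives the stated bound. $\square$

**Lemma A.2.** *Suppose that (2.1) holds for $(S,\mathcal F)$ in the ball $B(z,8t)$, and let $y_1,\dots,y_k$ belong to this ball. Let $f$ be $L$-Lipschitz with $|f|\le M$, and let the $\xi_i$ be as in Lemma 3.2. Put*

$$
Z=\sup_{x\in S\cap B(z,8t),\ t\le h\le2t}\Big\|\sum_{i=1}^kf(d(x,y_i)/h)\,\xi_i\Big\|.
$$

*For $u>0$, with probability at least $1-2e^{-u}$,*

$$
Z\le C\big\{ALk^{1-1/r}+M(k^{1/p}+\sqrt{ku}+u)\big\},
$$

*where $C$ does not depend on $A$.*

*Proof.* By symmetrization,

$$
EZ\le2E\sup_{x,h,\lambda}\sum_i\sigma_if(d(x,y_i)/h)\,\lambda(\xi_i),
$$

where $\lambda$ ranges over the unit ball of $\mathcal B^*$. All the distances are at most $16t$. Between $(x,h,\lambda)$ and $(x',h',\lambda')$, the coefficient of $\sigma_i$ therefore changes by at most

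$$
\frac{L\|\xi_i\|}t\,|d(x,y_i)-d(x',y_i)|+16L\|\xi_i\|\,\Big|\frac th-\frac t{h'}\Big|+M\,|\lambda(\xi_i)-\lambda'(\xi_i)|.
$$

Applying (2.2) conditionally on the $\xi_i$ gives

$$
EZ\le C\Big\{\frac Lt\,E\sup_x\Big|\sum_i\sigma_i\|\xi_i\|\,d(x,y_i)\Big|+L\,E\Big|\sum_i\sigma_i\|\xi_i\|\Big|+M\,E\Big\|\sum_i\sigma_i\xi_i\Big\|\Big\}.
$$

The second expectation is at most $C\sqrt k$. The third is at most $Ck^{1/p}$, by the type of $\mathcal B$.

For the first, write $\|\xi_i\|=\int_0^\infty\mathbb 1_{\{\|\xi_i\|>v\}}\,dv$ and apply (2.1) to the indices with $\|\xi_i\|>v$. Jensen's inequality and the tail bound $P(\|\xi_i\|>v)\le2e^{-v/(2c_\varepsilon)}$ bound this expectation by

$$
8At\int_0^\infty\Big(\sum_iP(\|\xi_i\|>v)\Big)^{1-1/r}dv\le CAt\,k^{1-1/r}.
$$

Hence $EZ\le C(ALk^{1-1/r}+Mk^{1/p})$.

Finally, $Z$ is the norm of a sum of independent elements of the space of bounded $\mathcal B$-valued functions of $(x,h)$. The $i$th summand is a bounded linear image of $\xi_i$, so it is separably valued, and its norm is at most $M\|\xi_i\|$. Lemma 2.2 completes the proof. $\square$

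**Proof of Lemma 3.2.** Write $G_i=G(d(x,z_i)/h)$, $H_i=(K_0G^\alpha)(d(x,z_i)/h)$ and $W=\sum_iG_i^\alpha$. If all the $G_i$ vanish there is nothing to prove. Otherwise choose $a$ with $d(x,z_a)\le2h$, and set

$$
J=\{i:d(z_i,z_a)\le4h\},\qquad\rho=\max_{i\in J}d(z_i,z_a).
$$

The weights vanish outside $J$. As $(x,h)$ varies, the triple $(a,J,\rho)$ takes at most $n^2$ values.

*i) The case $\rho\le h/n$.* By Lemma 2.2, with probability at least $1-n^{-4}/2$, we have $\sum_i\|\xi_i\|\le Cn$ and, for all the possible sets $J$,

$$
\Big\|\sum_{i\in J}\xi_i\Big\|\le C\big(|J|^{1/p}+\sqrt{|J|\log n}+\log n\big).
$$

Here $|H_i-H_a|\le C/n$ for $i\in J$, so $H_a|J|\le W+C$. Since $H_a\le1$,

$$
\Big\|\sum_iH_i\xi_i\Big\|\le H_a\Big\|\sum_{i\in J}\xi_i\Big\|+C\le C\,\Gamma_p(H_a|J|)\le C\,\Gamma_p(W).
$$

*ii) The case $\rho>h/n$: level sets.* Now $\rho/4\le h<n\rho$. Hence $h\in[t,2t]$ for some $t=2^l\rho/4$, where $l$ is an integer with $1\le2^l<4n$. There are at most $4n^3$ possible pairs $(a,t)$. Fix one, and let $I=\{i:z_i\in B(z_a,8t)\}$. Every $(x,h)$ attached to this pair satisfies $x\in B(z_a,4t)$ and $J\subset I$.

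Let $\delta_j=2^{-j}$ for $j\ge0$, and let $L\ge1$ be a Lipschitz constant of $G$. Apply Lemma A.1 in $B(z_a,8t)$ with $\delta=\delta_j/(64L)$, obtaining a set $\mathcal V_j$. Let $\mathcal I_j$ be the family of all sets $\{i\in I:v_i\le u\}$ with $v\in\mathcal V_j$ and $u\in\mathbb R$. Each $v$ gives at most $n+1$ sets, so

$$
\log|\mathcal I_j|\le C(j+1)\,\delta_j^{-\beta}\Lambda_n. \tag{A.2}
$$

Given $(x,h)$, take $v\in\mathcal V_j$ approximating the distances from $x$. Then $|G(v_i/h)-G_i|\le\delta_j/8$ for $i\in I$. Since $G$ is nonincreasing, the set $I_j=\{i\in I:G(v_i/h)>3\delta_j/8\}$ belongs to $\mathcal I_j$. Moreover,

$$
\{i:G_i>\delta_j/2\}\subset I_j\subset\{i:G_i>\delta_j/4\},\qquad |I_j|\le4^\alpha\delta_j^{-\alpha}W. \tag{A.3}
$$

*iii) The case $\rho>h/n$: summation.* Write $K_0G^\alpha=\sum_{j\ge0}f_j$, where

$$
f_j=K_0\cdot\big\{\min(G,\delta_j)^\alpha-\min(G,\delta_j/2)^\alpha\big\}.
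$$

The function $f_j$ is bounded by $\delta_j^\alpha$, is $C\delta_j^{\alpha-1}$-Lipschitz, and vanishes where $G\le\delta_j/2$.

Apply Lemma A.2 to $f_j$, for every pair $(a,t)$, every $j$ and every index set in $\mathcal I_j$, with

$$
u=u_j=C'(j+1)\,\delta_j^{-\beta}\Lambda_n.
$$

These index sets do not depend on the $\xi_i$. By (A.2), if $C'$ is large enough, the exceptional probabilities sum to at most $n^{-4}/2$.

By (A.3), only indices in $I_j$ contribute to the sum associated with $f_j$. Outside the exceptional event we therefore have

$$
\begin{aligned}
\Big\|\sum_if_j(d(x,z_i)/h)\,\xi_i\Big\|
&\le C\Big\{A\delta_j^{\alpha-1}|I_j|^{1-1/r}+\delta_j^\alpha\big(|I_j|^{1/p}+\sqrt{|I_j|u_j}+u_j\big)\Big\}\\
&\le C\Big\{A\delta_j^{\alpha/r-1}W^{1-1/r}+\delta_j^{\alpha(1-1/p)}W^{1/p}\\
&\qquad\quad+\sqrt{(j+1)\,\delta_j^{\alpha-\beta}\,W\Lambda_n}+(j+1)\,\delta_j^{\alpha-\beta}\Lambda_n\Big\}.
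\end{aligned} \tag{A.4}
$$

Since $\alpha>\beta\ge r$ and $p>1$, all four terms are summable in $j$. Their total is at most $C\Gamma_p(W)$. $\square$

**Proof of Lemma 3.3.** Let $(X_i')$ be an independent copy of $(X_i)$, and use primes for the corresponding quantities. Write $G_i=G(d(x,X_i)/h)$.

Condition on both samples. Apply Lemma 3.2 to each of them, with $\mathcal B=\mathbb R$ and $\xi_i=\sigma_i$, once with the given $K_0$ and once with $K_0=1$. With probability at least $1-4n^{-4}$, for all $(x,h)$,

$$
\Big|\sum_i\sigma_i(K_i-K_i')\Big|+\Big|\sum_i\sigma_i\big(G_i^\alpha-(G_i')^\alpha\big)\Big|\le C\,\Gamma_2(W+W').
$$

Exchanging $X_i$ and $X_i'$ whenever $\sigma_i=-1$ preserves the joint law of the samples and the quantity $W+W'$. So with the same probability, for all $(x,h)$,

$$
|N-N'|+|W-W'|\le C\,\Gamma_2(W+W'). \tag{A.5}
$$

Put $w=EW$. For fixed $(x,h)$, both $N'$ and $W'$ have variance at most $w$. By Chebyshev's inequality, with probability at least $1/2$ both are within $2\sqrt w$ of their means, and then $W'\le2w+1$. Consider the inequality

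$$
|N-EN|+|W-w|\le C'\,\Gamma_2(W+w). \tag{A.6}
$$

If $C'$ is large enough and the first sample violates (A.6) at some $(x,h)$, then (A.5) fails at that point with conditional probability at least $1/2$. Hence (A.6) holds for all $(x,h)$ with probability at least $1-8n^{-4}$.

For every $\eta>0$ there is $C_\eta$ such that $\Gamma_2(v)\le\eta v+C_\eta\Lambda_n$ for all $v\ge0$. Thus (A.6) gives $W\le3w+C\Lambda_n$. Since $w\le Cn\kappa$, we get $W\le Cn\kappa$ whenever $n\kappa\ge\Lambda_n$. A second use of (A.6) gives $|N-n\kappa|\le C\Gamma_2(n\kappa)$. This is at most $n\kappa/2$ once $n\kappa/\Lambda_n$ exceeds a large enough constant. $\square$

**Proof of Proposition 2.1.** For (i), it suffices to treat $L^q$ itself, with $z=0$ and $t=1$.

*The case $q\le2$.* By Schoenberg's theorem [20], $\|x-y\|_q=\|\Phi(x)-\Phi(y)\|^2$ for some map $\Phi$ into a Hilbert space, and we may take $\Phi(0)=0$. Then

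$$
\|x-y\|_q=\|x\|_q+\|y\|_q-2\langle\Phi(x),\Phi(y)\rangle.
$$

By the Cauchy–Schwarz inequality, the left side of (2.1) is at most $4\sqrt k$.

*The case $q>2$.* Put $\lambda=k^{1-1/q}\ge\sqrt k$. We first prove that

$$
E\sup_{\|x\|_q\le1}\Big|\sum_i\sigma_i\|x-y_i\|_q^q\Big|\le C\lambda. \tag{A.7}
$$

For real numbers $a_1,\dots,a_k$, define

$$
F(u)=\sum_i\sigma_i\big(|u-a_i|^q-|u|^q-|a_i|^q\big),\qquad v_0=\Big(\frac1k\sum_i|a_i|^q\Big)^{1/q}.
$$

Since $F(0)=0$, for every $u$,

$$
|F(u)|\le\lambda|u|^q+R,\qquad R=\int_{\mathbb R}\big(|F'(v)|-\lambda|v|^{q-1}\big)_+\,dv. \tag{A.8}
$$

The coefficient of $\sigma_i$ in $F'(v)$ has modulus at most $C(|a_i|^{q-1}+|a_i||v|^{q-2})$. Comparison of $\ell_q$ norms gives

$$
\Big(\sum_i|a_i|^{2q-2}\Big)^{1/2}\le\lambda v_0^{q-1},\qquad\Big(\sum_ia_i^2\Big)^{1/2}\le\lambda v_0.
$$

By Khintchine's inequality,

$$
\big(E|F'(v)|^{q+1}\big)^{1/(q+1)}\le C\lambda v_0\max(v_0,|v|)^{q-2}.
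$$

The range $|v|\le v_0$ therefore contributes at most $C\lambda v_0^q$ to $ER$. For $|v|>v_0$, the inequality $(a-a')_+\le a^{q+1}/(a')^q$, valid for $a\ge0$ and $a'>0$, bounds the expected integrand by $C\lambda v_0^{q+1}v^{-2}$. Hence $ER\le C\lambda v_0^q$.

Now apply (A.8) with $u=x(\omega)$ and $a_i=y_i(\omega)$, and integrate over $\omega$. The term $R$ does not depend on $x$, and $\int v_0^q\le1$. The subtracted sums $\|x\|_q^q\sum\sigma_i$ and $\sum\sigma_i\|y_i\|_q^q$ contribute at most $2\sqrt k$ in expectation. This proves (A.7).

To remove the power $q$, use the identity

$$
2-u=\sum_{j\ge0}2^{-j}\chi(2^ju),\qquad0\le u\le2.
$$

Fix $j$. The sum $\sum_i\sigma_i\chi(2^j\|x-y_i\|_q)$ vanishes unless $x\in B(y_a,2^{1-j})$ for some $a\le k$. Let $Z_a$ be the supremum of its modulus over this ball. Only the $y_i\in B(y_a,2^{2-j})$ contribute to $Z_a$.

Since $\chi$ is constant on $[0,1]$, $\chi(u)$ is a Lipschitz function of $u^q$. So (2.3) and (A.7), after translation and rescaling, give $EZ_a\le C\lambda$. Changing one sign changes $Z_a$ by at most $2$. By the bounded differences inequality,

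$$
E\max_{a\le k}Z_a\le C\lambda+C\sqrt{k\log(2k)}\le C\lambda,
$$

because $q>2$. Summing over $j$ with the weights $2^{-j}$ proves (i).

For (ii), the process $x\mapsto\sum_i\sigma_id(x,y_i)$ has sub-Gaussian increments for the semi-metric $\sqrt k\,d$. Dudley's inequality bounds its expected absolute supremum over $S\cap B(z,t)$ by $Ct\sqrt k$. So $(S,\mathcal F)$ has exponent $2$.

For the pair $(\mathcal F,S)$, replace each $y_i$ by its nearest point in a maximal $ut$-separated subset of $S\cap B(z,t)$, and group equal points. By the Cauchy–Schwarz inequality, the left side of (2.1) is at most $kut+2t\sqrt{Cu^{-D}k}$. Take $u=k^{-1/(D+2)}$. $\square$

**Proof of Corollary 3.4.** Part (i) follows from Theorem 3.1, since $\kappa(x,2h)\ge K(1/2)\,P(X\in B(x,h))$.

For (ii), note first that (H2) and (H3) imply (C2) and (C3), and that we may normalize $K(0)=1$. Let $c_0\in(0,1)$ be the constant in the integral condition of (H4), and put $\theta=1-c_0/2$. For small $\epsilon$,

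$$
c_0\,\epsilon\,\phi(\epsilon)<\int_0^\epsilon\phi\le\epsilon\,\phi(\theta\epsilon)+\frac{c_0}2\,\epsilon\,\phi(\epsilon).
$$

So $\phi(\theta\epsilon)\ge c_0\phi(\epsilon)/2$, and iteration gives $\phi(2\epsilon)\le C\phi(\epsilon)$ for small $\epsilon$. This extends to all $\epsilon$, because $\phi$ is positive, nondecreasing and bounded.

Consider a $ut$-separated subset of $S\cap B(z,t)$. The balls of radius $ut/3$ around its points are disjoint, and they lie in the ball of radius $3t$ around any one of them. By (H1), the subset has at most $C\phi(3t)/\phi(ut/3)\le Cu^{-D}$ points, for some $D$. Thus $S$ is separable, and Proposition 2.1(ii) gives (C1a) with $r=2$.

Finally, $\kappa(x,h)\ge cK(1/2)\phi(h/2)\ge c\,\phi(2h)$. This gives both (C4b) and $\kappa(x,h)\ge c\,\phi(h)$, and Theorem 3.1 applies. $\square$

**Proof of Proposition 3.5.** Since $h$ is fixed, in the proof of Lemma 3.2 we use steps ii) and iii) for every $x$, with the $n$ pairs $(a,t)=(a,h)$. Hypothesis (C1) entered these steps only through Lemmas A.1 and A.2.

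For $\delta\le1$, the centers of a cover of $S$ by balls of radius $\delta h$ approximate all distance vectors within $\delta h$. By monotonicity, $\psi_S(\delta h)\le\delta^{-2}\Lambda_n$. So (A.2) holds with $\beta=2$.

Dudley's inequality gives (2.1) for $(S,\mathcal F)$ in every ball of radius $8h$, with $r=2$ and $A=C\sqrt{\Lambda_n}$. The first term in (A.4) then sums to at most $C\sqrt{W\Lambda_n}$. Hence Lemma 3.2 holds for this $h$. The proofs of Lemma 3.3 and Theorem 3.1 are unchanged. $\square$

**Proof of Theorem 3.6.** That (i) implies (ii) follows from Theorem 3.1 under (C1b) and (C4a), with $c_m=0$, $h_0=\infty$ and $p=2$.

Assume (ii), and let $y_1,\dots,y_k\in B(z,t)$. The left side of (2.1) is at most $2tk$, so we may assume that $k$ is large. Take $n=k$, $h=4t$ and $X_i=y_{L_i}$, where the labels $L_i$ are independent and uniform on $\{1,\dots,k\}$. All suprema below are over $x\in S\cap B(z,t)$.

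For such $x$, we have $d(x,y_l)/h\le1/2$, so $\kappa(x,h)\ge K(1/2)$. Since $|\widehat m_h|\le1$ and $r>2$, (ii) gives $E\sup_x|\widehat m_h(x)|\le Ck^{-1/r}$.

Put $T_l=\sum_{i:L_i=l}Y_i$. The vector $(T_l)$ has the law of $(\sigma_l|T_l|)$, and the common value of $E|T_l|$ is at least $(1-1/k)^{k-1}\ge1/e$. The denominator of $\widehat m_h$ is at most $k$. So Jensen's inequality gives

$$
\frac1e\,E\sup_x\Big|\sum_l\sigma_lK(d(x,y_l)/h)\Big|\le E\sup_x\Big|\sum_lT_lK(d(x,y_l)/h)\Big|\le Ck^{1-1/r}.
$$

The inverse of the restriction of $K$ to $[0,1/2]$ extends to a Lipschitz function $F$ on $\mathbb R$. Applying (2.3) with this $F$ and multiplying by $4t$ yields (2.1). $\square$

**Proof of Proposition 3.7.** By scaling, take $h=1$. Let $(e_l)$ be the standard basis and $\tau=k^{-1/r}/4$. Let $S$ consist of the points $x_\zeta=\tau\sum_{l\le k}\zeta_le_l$ with $\zeta\in\{-1,1\}^k$. Let $X=\theta e_l$ with probability $1/n$ for each $l\le k$, and $X=3e_1$ otherwise. The last point receives no weight.

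For $\theta\ge\tau$, the distance from $x_\zeta$ to $\theta e_l$ is $d_+$ or $d_-$ according to the sign of $\zeta_l$, where

$$
d_\pm^r=(k-1)\tau^r+(\theta\mp\tau)^r.
$$

Choose $\theta$ so that $d_-=3/4$ in case (i), and $d_-=1-\tau$ in case (ii). In both cases $\theta+\tau\in[1/2,1]$, so $\theta\ge\tau$ and $c\tau\le d_--d_+\le2\tau$. Put $K_\pm=K(d_\pm)$. Then $kK_-\le n\kappa\le kK_+$ on $S$, and:

- in case (i), $K_\pm\asymp1$ and $K_+-K_-\asymp\tau$;
- in case (ii), $K_\pm\asymp\tau^\alpha$ and $K_+-K_-\asymp\tau^\alpha$.

Let $T_l$ be the sum of the responses observed at $\theta e_l$. Let $M$ be the number of observations on these $k$ atoms, and $Q$ the number of these atoms observed exactly once. Choose $\zeta$ with $\zeta_lT_l=|T_l|$. The numerators of the estimate at $x_\zeta$ and $x_{-\zeta}$ differ by $(K_+-K_-)\sum_l|T_l|\ge(K_+-K_-)Q$. Both denominators are at most $K_+M$. Therefore, when $Q>0$,

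$$
\sup_S|\widehat m_h|\ge\frac{K_+-K_-}{K_+}\cdot\frac Q{2M}.
$$

Since $Q\le k$ and $EQ\ge k/e$, we have $P(Q\ge k/6)\ge1/e-1/6>1/5$. Since $EM=k$, we have $P(M>10k)\le1/10$. Thus $Q/(2M)\ge1/120$ with probability at least $1/10$, and both claims follow. $\square$

**Proof of Proposition 3.8.** Let $(u_j)_{j\ge0}$ list the unit vectors $2^{-k/2}\sum_{l\le2^k}\zeta_le_l$, for $k\ge1$ and $\zeta_l=\pm1$, each of them infinitely often. Put $\gamma(t)=tu_j$ for $2^{-j-1}<t\le2^{-j}$, and $S=\gamma((0,1])$.

With probability $1/2$, let $X=\gamma(T)$ with $T$ uniform on $(0,1]$. Put the remaining mass on the atoms $2^{-k}e_l$, for $k\ge1$ and $l\le2^k$, each with mass $4^{-k}/2$. Take $h_n=2^{-k}$ for $4^k\le n<4^{k+1}$.

*The hypotheses.* Let $x=\gamma(t)$ and $\epsilon\le1$. Since $\|\gamma(t')\|=t'$, we have $P(\gamma(T)\in B(x,\epsilon))\le2\epsilon$. This probability is also at least $\epsilon/4$. Indeed, if $\epsilon\ge2t$ the ball contains $\gamma((0,\epsilon/2])$, and otherwise the segment containing $x$ has length greater than $\epsilon/4$.

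Since $\langle e_l,u_j\rangle^2\le1/2$, the atom $2^{-k}e_l$ is at distance at least $2^{-k}/\sqrt2$ from $S$. The atoms in $B(x,\epsilon)$ thus have total mass at most $\sqrt2\,\epsilon$. Hence (H1) holds with $\phi(\epsilon)=\epsilon/(1+\epsilon)$.

Comparing the masses of balls gives $\psi_S(\epsilon)=\log(1/\epsilon)+O(1)$ as $\epsilon\to0$. Also $n\phi(h_n)\asymp\sqrt n$. So (H2)–(H7) hold and (1.1) tends to zero.

*The error.* Fix the sample and write $h=h_n=2^{-k}$. Almost surely, the observations of norm exactly $h$ lie on the atoms $he_l$. For every $\zeta\in\{-1,1\}^{2^k}$, the set $S$ contains points $x=t2^{-k/2}\sum_l\zeta_le_l$ with $t>0$ arbitrarily small. For these points,

$$
\|x-he_l\|^2=h^2+t^2-2ht\,2^{-k/2}\zeta_l.
$$

If $t$ is small enough, the observations in $B(x,h)$ are exactly those of norm less than $h$, together with those at the atoms $he_l$ with $\zeta_l=1$.

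Let $M$ count the observations of norm at most $h$, and let $Q$ count the atoms $he_l$ observed exactly once. Comparing $\zeta$ with $-\zeta$ as in the previous proof gives $\sup_S|\widehat m_h|\ge Q/(2M)$ when $Q>0$.

Each atom $he_l$ has expected count in $[1/2,2]$, so $EQ\ge c\,2^k$. Moreover $Q\le2^k$ and $EM\le6\cdot2^k$. As before, $Q/(2M)$ exceeds a positive constant with probability bounded away from zero. $\square$
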